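# A Short Proof of the Consistency of the Latin Hypercube Design-based Block Bootstrap

Claude

*Autonomous unpublished manuscript*

## Abstract

The Latin hypercube design-based (LHD-based) block bootstrap of Liu (2014) fits a Gaussian process model to a few blocks of a large data set. Its main theorem says that the bootstrap distribution of the resulting estimator is consistent for the sampling distribution of the full-data maximum likelihood estimator. We give a short proof from two observations. A subsample likelihood is an exact Gaussian likelihood, and the cyclic shifts of a Latin hypercube are disjoint. No central limit theorem is used, and three of the original hypotheses are dropped. The conditions left implicit in the original are stated and examined through examples.

## 1 Introduction

Fitting a Gaussian process (GP) model to $n$ runs of a computer experiment takes $O(n^3)$ operations. Liu (2014, Chapter 2) reduces this cost by cutting the input region into blocks and keeping those selected by a random Latin hypercube. The scheme was developed for variable selection by Zhao, Amemiya and Hung (2018) and for prediction by He and Hung (2022). Sun et al. (2017) used it to estimate lengthscales.

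The main justification is Theorem 2.3 of Liu (2014), on distributional consistency. Its proof passes through five lemmas, two preliminary theorems and a proposition stated without proof. It computes the bootstrap variance of a sample mean, applies the Berry–Esseen bound of Loh (1996) for Latin hypercube sampling, and transfers the result to the estimator by the method of Gonçalves and White (2004). We know of no shorter proof.

Here we condition on the design instead of the data. For a fixed design the subsample is a correctly specified Gaussian sample, so normality of its score follows from the fact that a likelihood ratio has mean one. This idea is Le Cam's (Le Cam and Yang, 2000; Geyer, 2012), and Sweeting (1980) likewise derives normality from the Hessian. The uniform integrability that the idea requires is automatic for Gaussian data. We then write the bootstrap distribution as a mixture of averages over disjoint subsamples, which shows that it is nearly nonrandom. This is the device of Hoeffding (1963) for U-statistics, and the overall strategy is that of subsampling (Politis and Romano, 1994). Our contribution is to combine these ideas through cyclic shifts of the design.

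Liu's numbered assumptions do not suffice by themselves: for example, the conclusion fails with a single input. We therefore also state the conditions on which the original argument relies, and say where it uses them. Under these we prove the full conclusion, without Liu's (A.1), (A.2) or the restriction $m=o(n^{1/d})$.

Section 2 describes the model and the bootstrap. Section 3 contains the assumptions and the complete proof. Section 4 gives examples concerning the assumptions, and Section 5 concludes.

## 2 Gaussian process modeling with the block bootstrap

### 2.1 The model

The outputs satisfy $y_n\sim N(X_n\beta,\sigma^2R_n(\theta))$, where $R_n(\theta)$ is a positive definite correlation matrix and $\sigma^2>0$. The parameter $\phi=(\theta,\beta,\sigma^2)$ ranges over $\Theta\subset\mathbb R^p$ and has true value $\phi^0=(\theta^0,\beta^0,\sigma_0^2)$. The input region $[0,l]^d$ is divided into $m^d$ congruent blocks, indexed by $i\in\{0,\dots,m-1\}^d$. Each block contains $k=n/m^d$ observations.

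For a set $S$ of blocks, let $y_S$, $X_S$ and $R_S$ be the corresponding parts of $y_n$, $X_n$ and $R_n$, and let $n_S=k|S|$. Up to a constant, the log-likelihood of $y_S$ per observation is

$$
Q_S(\phi)=-\frac{(y_S-X_S\beta)^TR_S^{-1}(\theta)(y_S-X_S\beta)}{2\sigma^2n_S}-\frac{\log\det R_S(\theta)}{2n_S}-\frac{\log\sigma^2}{2}.
$$

We write $Q_n$ when $S$ is the whole grid, and $q_i$ when $S=\{i\}$.

### 2.2 LHD-based block bootstrap

Let $\pi_1,\dots,\pi_d$ be independent uniform permutations of $\{0,\dots,m-1\}$, independent of the data. The bootstrap selects the blocks

$$
S^*=\{i_1^*,\dots,i_m^*\},\qquad i_j^*=(\pi_1(j),\dots,\pi_d(j)).
$$

They contain $N=n/m^{d-1}$ observations. A possible value of $S^*$ is called a *design*. Put $Q_N^*=Q_{S^*}$, and let $\hat\phi_n$ and $\hat\phi_N^*$ be measurable maximizers of $Q_n$ and $Q_N^*$ over $\Theta$.

## 3 Consistency of the bootstrap estimators

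### 3.1 Notations and assumptions

Let $P$ be the law of the data, $P^*$ the law of the design, and $\mathbb P$ their product. The corresponding expectations are $\mathrm E$, $\mathrm E^*$ and $\mathbb E$. By Fubini's theorem and Markov's inequality, convergence in $\mathbb P$-probability is the same as Liu's "prob-$P^*$, prob-$P$" convergence. Throughout, $m\to\infty$ as $n\to\infty$, $\|\cdot\|$ is the spectral norm, and $C$ is a constant that does not depend on $n$ or $S$.

Write $R_n=D_n+E_n$, where $D_n$ is the block-diagonal part, and put $\bar Q_n=\mathrm EQ_n$. We keep Liu's numbering of the assumptions.

**(A.3)** $\varepsilon_n:=\sup_\theta\|E_n(\theta)\|\to0$.

**(A.4)** Each $q_i$ is Lipschitz on $\Theta$ with constant $L_i$, and $m^{-d}\sum_i\mathrm EL_i=O(1)$.

**(A.5)** $\Theta$ is compact.

**(A.6), (A.7), (A.10)** $Q_n$ and $Q_N^*$ are twice continuously differentiable on $\Theta$.

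**(A.8), (A.9)** $\nabla^2Q_n(\phi^0)-H_n\to0$ in probability, where $H_n$ is nonrandom and $\|H_n\|+\|H_n^{-1}\|=O(1)$.

**(A.11)** There are random variables $M_s\ge0$ with $n^{-1}\sum_{s=1}^n\mathrm EM_s=O(1)$ and the following property. When $S$ is the whole grid or a design, $\nabla^2Q_S$ is Lipschitz with constant $K_S$, the average of $M_s$ over the observations in $S$.

Liu writes (A.3) with $\lambda_{\max}(E_n)$, having assumed $E_n=U_nU_n^T$, so that $\lambda_{\max}(E_n)=\|E_n\|$. We do not assume this factorization, which would force $E_n=0$ because $E_n$ has trace zero. Conditions (A.4) and (A.8) are weaker than the originals, which are imposed per observation and uniformly on $\Theta$, respectively. The printed (A.11) displays only $Q_n$ and leaves the index $s$ free. We state it as it is used in the proof of Liu's Theorem 2.3, where it is also applied to $Q_N^*$.

The following conditions belong to Liu's setting but are not on the numbered list.

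**(B.1)** $d\ge2$.

**(B.2)** $\phi^0$ is interior to $\Theta$ and is the identifiably unique maximizer of $\bar Q_n$. That is, for each $\delta>0$,
$$\liminf_n\Big\{\bar Q_n(\phi^0)-\sup_{|\phi-\phi^0|\ge\delta}\bar Q_n(\phi)\Big\}>0 .$$

**(B.3)** $\sup_\theta\|D_n^{-1}(\theta)\|=O(1)$.

**(B.4)** The entries of $X_n$ are bounded.

Condition (B.1) is used in Liu's Lemma 2.3, whose proof divides by $m^d-1-d(m-1)$. Condition (B.2) makes precise what is assumed in the proof of Theorem 2.2 there and for Proposition 2.1. Condition (B.3) is used in Lemma 2.4, where $\lambda_{\max}(E_n)\lambda_{\max}(D_n^{-1})$ is discarded because its first factor tends to zero. Section 4 shows that (B.1), (B.3) and the application of (A.11) to $Q_N^*$ cannot be omitted.

Condition (B.4) follows from Liu's hypotheses, in which the rows of $X_n$ are the inputs. Indeed, each column $v$ has mean at least $l/4$, so by the Cauchy–Schwarz inequality

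$$
(l/4)^2\le\{n^{-1}\mathbf 1^TR_n(\theta^0)\mathbf 1\}\{n^{-1}v^TR_n^{-1}(\theta^0)v\}.
$$

Liu's (A.2) states that the first factor is bounded, and (A.8) and (A.9) bound the second. On a growing domain the regressors must therefore be rescaled, and we allow any bounded ones.

By (A.3) and (B.3), there is $c\in(0,1]$ such that, for large $n$, all eigenvalues of all $R_S(\theta)$ and $D_S(\theta)$ are at least $c$. Apart from elementary probability, we use two classical results.

* **Maximal correlation** (Kolmogorov and Rozanov, 1960). Let $U,V$ be jointly Gaussian vectors with $|\mathrm{corr}(a^TU,b^TV)|\le\rho$ for all $a,b$. Then $|\mathrm{corr}(f(U),g(V))|\le\rho$ for all square-integrable $f,g$.
* **Continuity theorem** (Curtiss, 1942). If $\mathrm Ee^{tY_n}\to\mathrm Ee^{tY}<\infty$ for all real $t$, then $Y_n\to Y$ in distribution.

### 3.2 Convergence of the estimators

The first lemma controls averages over disjoint parts of the data.

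**Lemma 1** *Let $S_1,\dots,S_r$ be disjoint nonrandom sets of blocks, and let $V_j$ be a function of $y_{S_j}$ with variance at most $v$. Then*
$$\mathrm{Var}\Big(r^{-1}\sum_jV_j\Big)\le v(1/r+\varepsilon_n/c).$$

**Proof:** For $j\ne j'$, the cross-correlation matrix of $y_{S_j}$ and $y_{S_{j'}}$ is a submatrix of $E_n(\theta^0)$. Hence $|\mathrm{Cov}(a^Ty_{S_j},b^Ty_{S_{j'}})|\le\sigma_0^2\varepsilon_n|a||b|$. The two variances are at least $\sigma_0^2c|a|^2$ and $\sigma_0^2c|b|^2$. The maximal correlation theorem gives $|\mathrm{Cov}(V_j,V_{j'})|\le v\varepsilon_n/c$, and we sum over $j,j'$. □

Next comes a uniform law of large numbers for both likelihoods. The reduction to a fixed $\phi$ is the usual covering argument, as in Liu (2014).

**Lemma 2** *If $S$ is the whole grid or $S^*$, then $\sup_\Theta|Q_S-\bar Q_n|\to0$ in $\mathbb P$-probability.*

**Proof:** Replacing $R_S$ by $D_S$ turns $Q_S$ into $\tilde Q_S=|S|^{-1}\sum_{i\in S}q_i$. We have $\|R_S^{-1}-D_S^{-1}\|\le\varepsilon_n/c^2$. Weyl's eigenvalue inequality gives $|\log\det R_S-\log\det D_S|\le n_S\varepsilon_n/c$. By (A.5) and (B.4), every fixed $S$ therefore satisfies

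$$
\mathrm E\sup_\Theta|Q_S-\tilde Q_S|\le C\varepsilon_n\,\mathrm E(1+|y_S|^2/n_S)\le C\varepsilon_n .
$$

Put $a_i=\mathrm Eq_i$ and $\bar a=m^{-d}\sum_ia_i$. The display also gives $\sup_\Theta|\bar Q_n-\bar a|\le C\varepsilon_n$, so it suffices to show that $\tilde Q_S-\bar a\to0$ uniformly. Each $i_j^*$ is uniform on the grid, so by (A.4) this difference has a Lipschitz constant with bounded expectation. As $\Theta$ is compact, it is enough to treat a fixed $\phi$.

The eigenvalues of $R_{\{i\}}$ are at least $c$ and have average one, so $k^{-1}\log\det R_{\{i\}}\in[\log c,0]$. Thus $|q_i|\le C(1+|y_{\{i\}}|^2/k)$ and $\mathrm Eq_i^2\le C$. Lemma 1, applied for each fixed $S$, yields

$$
\mathbb E\Big(\tilde Q_S-|S|^{-1}\sum_{i\in S}a_i\Big)^2\le C(1/m+\varepsilon_n).
$$

This settles the whole grid.

For $j\ne j'$, the pair $(i_j^*,i_{j'}^*)$ is distributed as two independent uniform indices conditioned to differ in every coordinate. The conditioning event has probability at least $1-d/m$, and the $a_i$ are bounded. Hence $\mathrm{Cov}^*(a_{i_j^*},a_{i_{j'}^*})=O(1/m)$. So $m^{-1}\sum_ja_{i_j^*}$ has mean $\bar a$ and variance $O(1/m)$, which settles $S^*$. □

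We can now recover Liu's Theorem 2.2.

**Theorem 1** *Under (A.3)–(A.11) and (B.1)–(B.4), both $\hat\phi_n$ and $\hat\phi_N^*$ converge to $\phi^0$ in $\mathbb P$-probability.*

**Proof:** A maximizer $\hat\phi$ of $Q_S$ satisfies $\bar Q_n(\phi^0)-\bar Q_n(\hat\phi)\le2\sup_\Theta|Q_S-\bar Q_n|$. Apply Lemma 2 and (B.2). □

### 3.3 Normality of the score for a fixed design

For Gaussian quadratics, convergence in probability implies convergence of exponential moments.

**Lemma 3** *Let $W_n$ be a polynomial of degree at most two in a Gaussian vector of any dimension. If $W_n\to0$ in probability, then $\mathrm Ee^{tW_n}\to1$ for every real $t$.*

**Proof:** After diagonalization, $W_n=w+\sum_j\{a_j(\xi_j^2-1)+b_j\xi_j\}$ with independent standard normal $\xi_j$ and coefficients depending on $n$. If $2a_j\,\mathrm{Re}\,t<1$ for all $j$, then

$$
\mathrm Ee^{tW_n}=e^{tw}\prod_j\frac{e^{-ta_j}}{\sqrt{1-2ta_j}}\exp\Big\{\frac{t^2b_j^2}{2(1-2ta_j)}\Big\}.\tag{1}
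$$

At $t=\sqrt{-1}$ the left side tends to one, and the modulus of the right side is

$$
\prod_j(1+4a_j^2)^{-1/4}\exp\{-b_j^2/(2+8a_j^2)\}.
$$

Hence $\sum_j(a_j^2+b_j^2)\to0$. This gives $\mathrm{Var}\,W_n\to0$, and so $w\to0$. For fixed real $t$ and large $n$, the logarithm of (1) is $tw+O\{\sum_j(a_j^2+b_j^2)\}\to0$. □

Fix a symmetric nonsingular matrix $J$, and define

$$
\Delta_S=\sqrt{n_S}\,\nabla Q_S(\phi^0),\qquad
\eta_S=\sup_{\phi\in\Theta,\ |\phi-\phi^0|\le n_S^{-1/4}}\|\nabla^2Q_S(\phi)+J\| .
$$

**Lemma 4** *Let $S=S_n$ be a nonrandom sequence of designs, or the whole grid. If $\eta_S\to0$ in probability, then $J$ is positive definite and $\Delta_S\to N(0,J)$ in distribution.*

**Proof:** Fix $h\in\mathbb R^p$, and note that $n_S\ge m\to\infty$. For large $n$, write the log-likelihood ratio as

$$
\Lambda(h)=n_S\{Q_S(\phi^0+h/\sqrt{n_S})-Q_S(\phi^0)\}=h^T\Delta_S-\tfrac12h^TJh+W(h).
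$$

Taylor's formula gives $|W(h)|\le\eta_S|h|^2/2$. Each $Q_S(\phi)$ is a polynomial of degree at most two in $y_S$. The same is then true of $\Delta_S$, a limit of difference quotients, and of $W(h)$. So Lemma 3 applies to $W(h)$.

Let $G(h)=\mathrm Ee^{h^T\Delta_S}$. Since $\mathrm Ee^{\Lambda(h)}=1$ for each $h$, two applications of the Cauchy–Schwarz inequality give

$$
G(h)=e^{h^TJh}\,\mathrm Ee^{\Lambda(2h)/2-W(2h)/2}\le e^{h^TJh}\{\mathrm Ee^{-W(2h)}\}^{1/2}=O(1)
$$

and

$$
|G(h)-e^{h^TJh/2}|=|\mathrm E\,e^{h^T\Delta_S}(1-e^{W(h)})|\le G(2h)^{1/2}\{\mathrm E(1-e^{W(h)})^2\}^{1/2}\to0 .
$$

Since $G(h)G(-h)\ge1$, we have $h^TJh\ge0$, so the nonsingular matrix $J$ is positive definite. The continuity theorem and the Cramér–Wold device complete the proof. □

### 3.4 Consistency of the bootstrap distribution

The following is Theorem 2.3 of Liu (2014). Inequalities between vectors are read coordinatewise.

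**Theorem 2** *Under (A.3)–(A.11) and (B.1)–(B.4), if $m\to\infty$, then*

$$
\sup_{x\in\mathbb R^p}\Big|P^*\big(\sqrt{n/m^{d-1}}\,(\hat\phi_N^*-\hat\phi_n)\le x\big)-P\big(\sqrt n\,(\hat\phi_n-\phi^0)\le x\big)\Big|\xrightarrow{P}0 .
$$

**Proof:** It suffices to find, within any subsequence, a further subsequence along which the claim holds. By (A.8) and (A.9) we may thus assume $H_n\to-J$, with $J$ symmetric and nonsingular. Put $Z_S=J^{-1}\Delta_S$, and use the subscript $n$ for the whole grid.

*Step 1: the Hessians.* Let $g=Q_N^*-Q_n$. By Lemma 2, $\sup_\Theta|g|=o_{\mathbb P}(1)$. By (A.11), $\nabla^2g$ has Lipschitz constant $K=K_n+K_{S^*}$. Also $\mathbb EK=O(1)$, because all observations are equally likely to be selected.

For a unit vector $u$ and small $t>0$, the second difference $g(\phi^0+tu)-2g(\phi^0)+g(\phi^0-tu)$ equals $t^2u^T\nabla^2g\,u$ at some point within distance $t$ of $\phi^0$. Hence

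$$
\|\nabla^2g(\phi^0)\|\le4t^{-2}\sup_\Theta|g|+Kt .
$$

Letting $n\to\infty$ and then $t\to0$ gives $\nabla^2g(\phi^0)=o_{\mathbb P}(1)$. So, for $S$ the whole grid or $S^*$, and uniformly in $\phi\in\Theta$,

$$
\|\nabla^2Q_S(\phi)+J\|\le o_{\mathbb P}(1)+K|\phi-\phi^0| .\tag{2}
$$

In particular, $\eta_n$ and $\eta_{S^*}$ are $o_{\mathbb P}(1)$.

*Step 2: the mean of the bootstrap distribution.* By Lemma 4, $Z_n\to N(0,J^{-1})$ in distribution. Let $\Phi$ be the distribution function of this limit, and put $F_n(x)=P^*(Z_{S^*}\le x)$.

For a fixed design, let $e(S)=\mathrm E\min(1,\eta_S)$. Step 1 gives $\bar e_n:=\mathrm E^*e(S^*)\to0$. By Markov's inequality, the designs with $e(S)\le\bar e_n^{1/2}$ have $P^*$-probability tending to one. Lemma 4 applies to every sequence of such designs, so $P(Z_S\le x)\to\Phi(x)$ uniformly over them. Averaging over the design gives $\mathrm EF_n(x)\to\Phi(x)$.

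*Step 3: its variance.* For $j=0,\dots,m-1$, let $S+j$ be the design obtained by adding $j$, modulo $m$, to the last coordinate of every block of $S$. These $m$ designs are disjoint, because $d\ge2$ and a design has exactly one block with a given first coordinate. Each $S^*+j$ has the law of $S^*$, so

$$
F_n(x)=\mathrm E^*\Big[\frac1m\sum_{j=0}^{m-1}\mathbf 1\{Z_{S^*+j}\le x\}\Big].
$$

For each fixed design, Lemma 1 bounds the variance of the bracket by $1/m+\varepsilon_n/c$. By convexity of the variance, the same bound holds for $\mathrm{Var}\,F_n(x)$. Thus $F_n(x)\to\Phi(x)$ in probability for each $x$. Since these are distribution functions and $\Phi$ is continuous, Pólya's argument gives

$$
\sup_x|F_n(x)-\Phi(x)|\xrightarrow{P}0 .\tag{3}
$$

*Step 4: the estimators.* Let $S$ be the whole grid or $S^*$, with estimator $\hat\phi$. By Theorem 1, with probability tending to one $\hat\phi$ lies in an open ball about $\phi^0$ contained in $\Theta$. On that event,

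$$
0=\sqrt{n_S}\,\nabla Q_S(\hat\phi)=\Delta_S+\Big\{\int_0^1\nabla^2Q_S\big(\phi^0+t(\hat\phi-\phi^0)\big)\,dt\Big\}\sqrt{n_S}\,(\hat\phi-\phi^0).
$$

The integral tends to $-J$ by (2), and $\Delta_S=O_{\mathbb P}(1)$ by Step 2. Therefore $\sqrt{n_S}(\hat\phi-\phi^0)=Z_S+o_{\mathbb P}(1)$.

For the whole grid, this shows that $P(\sqrt n(\hat\phi_n-\phi^0)\le x)\to\Phi(x)$ uniformly in $x$. Since $N/n=m^{1-d}\to0$, it also shows that $\sqrt N(\hat\phi_n-\phi^0)=o_{\mathbb P}(1)$. Hence

$$
\sqrt N(\hat\phi_N^*-\hat\phi_n)=Z_{S^*}+\zeta_n,\qquad\zeta_n=o_{\mathbb P}(1).
$$

For any $\delta>0$, the bootstrap probability in the theorem lies between $F_n(x-\delta\mathbf 1)-P^*(|\zeta_n|>\delta)$ and $F_n(x+\delta\mathbf 1)+P^*(|\zeta_n|>\delta)$. By (3) and the uniform continuity of $\Phi$, it converges to $\Phi(x)$ uniformly in $x$, in probability. □

## 4 Examples

This section is not needed for the proof. It shows that three conditions missing from Liu's printed list cannot be deleted.

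### 4.1 A single input

If $d=1$, the design contains every block. Then $\hat\phi_N^*=\hat\phi_n$, and the bootstrap distribution is a point mass, whereas the sampling distribution is asymptotically a nondegenerate normal. So (B.1) is needed.

### 4.2 One exceptional block

Let $d\ge2$ and $\kappa=m^d$. Let each block consist of $k/2$ pairs, with all pairs independent, so that $E_n=0$. The regressor takes the values $1$ and $0$ on each pair. Take $(\beta,\sigma^2)\in[-1,1]\times[1/2,2]$, with true value $(0,1)$. Pairs have correlation $\rho(\theta)$, except in one block where they have correlation $\tilde\rho(\theta)$. A design misses that block with probability $1-m^{1-d}\to1$.

Such pairs arise from one stationary process. Take short, rationally independent lags $v_j$. Give the lag $\sum z_jv_j$, with $z_j\in\mathbb Z$, correlation $\prod\rho_j(\theta)^{|z_j|}$, and give all other lags correlation zero. Then place the pairs in different cosets of the group generated by the $v_j$.

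A block with correlation $\rho$ and true correlation $\rho^0$ has

$$
\mathrm Eq_i=-\frac{2+\beta^2-2\rho\rho^0}{4\sigma^2(1-\rho^2)}-\frac{\log(1-\rho^2)}4-\frac{\log\sigma^2}2 .\tag{4}
$$

Each $q_i$ is affine in finitely many sample moments. We let $k$ grow so fast with $m$ that every $q_i-\mathrm Eq_i$ and its first three derivatives have supremum norm with mean $o(1)$. The assumptions can then be checked on (4).

**Condition (B.3) is needed.** Let $\theta\in[-2,2]$, $\theta^0=1$ and $\theta_-=\max(-\theta,0)$. Put

$$
\rho=\theta^2/8,\qquad\tilde\rho=1-(1+\kappa\theta_-^4)^{-1}.
$$

In the exceptional block, the derivatives of (4) of order at most three are $O(\kappa)$, and they are $O(1)$ near $\phi^0$. That block has weight $1/\kappa$, so (A.3)–(A.11) hold. Moreover, $\bar Q_n$ converges uniformly to the ordinary-block value of (4) minus $(2+\beta^2)\theta_-^4/(8\sigma^2)$, which gives (B.2). Only (B.3) fails.

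If the design misses the exceptional block, then $Q_N^*$ is even in $\theta$ and has a maximizer with $\theta\le0$. Both theorems fail for this maximizer.

**Condition (A.11) is needed for $Q_N^*$.** Let $|\theta|\le1/2$, $\theta^0=0$ and $f(\theta)=\kappa^{-1}\tanh(\kappa\theta)$. Put

$$
\rho=\theta\sqrt{2-f^2/\theta^2},\qquad\tilde\rho=\sqrt{\kappa-1}\,f .
$$

Both squared correlations are at most $1/2$, which gives (B.3). Also $\rho'=O(1)$ and $\tilde\rho'=O(\sqrt\kappa)$, which gives (A.4). Now (4) is a smooth function of the squared correlation $t$. Its uniform limit, with $t=2\theta^2$, gives (B.2).

Split (4) into a part affine in $t$ and a remainder of order $t^2$. The average of $t$ over the blocks is exactly $2(1-1/\kappa)\theta^2$, so the affine part contributes bounded derivatives to $\bar Q_n$. The third $\theta$-derivative of the remainder is $O(|tt'''|+|t't''|+|t'|^3)$. This is $O(1)$ in ordinary blocks and $O(\kappa)$ in the exceptional one, and the other derivatives of order at most three are $O(1)$. Thus (A.11) holds for $Q_n$.

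The information matrix per observation is $\mathrm{diag}(1-1/\kappa,1/2,1/2)$ for the full sample, which gives (A.8) and (A.9). For a design that misses the exceptional block it is $\mathrm{diag}(1/2,1/2,1/2)$. For fixed $m$, both estimators are regular maximum likelihood estimators from $k/2$ independent replicates. If $k$ grows fast enough, $\sqrt n\,\hat\theta_n$ therefore tends to $N(0,1)$, while $\sqrt N(\hat\theta_N^*-\hat\theta_n)$ tends to $N(0,2)$ under $\mathbb P$. So Theorem 2 fails.

## 5 Discussion

The proof uses only three properties of a random Latin hypercube. Each run is uniform, two runs are nearly independent, and the design has many disjoint copies with the same law. It needs neither a bootstrap variance formula nor a limit theorem for the bootstrap mean, and it never differentiates the correlations between blocks.

Two directions remain open here. First, (A.3) is restrictive, since it requires weak correlation even between nearby points on opposite sides of a block boundary. It would be useful to replace it by a condition on average. Second, the three properties above give a concrete starting point for studying optimized space-filling designs.
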